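\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent\emph{\underline{#1}}:}

\title{A Short Proof of the Redundancy Bound\\ for Codes with Graph Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesan showed that the Gilbert--Varshamov redundancy can be attained by a
parity check code whose bipartite graph has diversity index~$\gamma$ and lies
in a prescribed event of probability $2^{-o(n)}$. The probability refers to
independent edges of a constant density $p<\min(\frac12,1-\gamma)$. We give a
short proof in which one inequality treats all codeword weights, with no
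division into light and heavy words. The proof also makes the error term in the
redundancy explicit. We then obtain Ganesan's bounds on fractional graph
capacity from two standard counting arguments, after specifying the rounding
that the upper bound requires.

\medskip\noindent\textbf{Key words:} Parity check codes, Gilbert--Varshamov
bound, Bernoulli ensemble, fractional graph capacity.
\end{abstract}

\section{Introduction}

A graph can restrict a code by prescribing the shape of its parity checks, or by
prescribing which symbols may be confused. Ganesan~\cite{gan} proved a theorem
on the cost of each kind of restriction. The main purpose of this note is to
simplify the proof of the first theorem. We include a short proof of the second
as well.

\subsection*{Linear Parity Check Codes}

Theorem~1 of~\cite{gan} concerns a random bipartite graph with a sufficiently
small constant edge probability. It says that one can impose a diversity
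condition, together with any constraint of probability $2^{-o(n)}$, and still
reach the Gilbert--Varshamov bound. Most of the work lies in showing that a
codeword of low weight is less likely than the constraint.

The expected number of codewords of each weight in this model is well known.
It comes from a parity computation of Gallager~\cite{gal}, and appears in
Litsyn and Shevelev~\cite{ls} and in Wadayama~\cite[Eq.~(6)]{wad}. The obstacle
to summing it is that a biased check rejects a light word with probability well
below~$\frac12$. The customary remedy is a threshold on the weight.
In~\cite{gan}, words below the threshold are excluded by a unique neighbour
argument, and words above it by comparing the checks with fair coins. Wang, Meng
and Ma~\cite[Lemma~2]{wmm} also use a weight threshold in their work on capacity
for this model. Wherever the threshold is placed, it leaves two ranges that need
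different estimates.

Our proof has no threshold. If there are $2^L$ words of weight~$w$, we use
exactly $L$ checks to cancel their number. Since $L\le w\log n$ and the bias of
a check is $O(1/w)$, the bias costs only a factor polynomial in~$n$, whatever
the value of~$w$. Each remaining check gains a constant factor. This is
inequality~\eqref{key}, and it is the one step that we have not seen elsewhere.
It replaces both cases of the distance argument in~\cite{gan}, along with their
auxiliary parameters. We also express diversity as the sign of a single sum,
so that degrees and common neighbourhoods need not be estimated separately.
Hoeffding's inequality, applied to that sum, is the only result we quote.

\subsection*{Fractional Graph Capacity}

Theorem~2 of~\cite{gan} bounds a version of Shannon's graph capacity~\cite{sha}
in which only a fraction of the symbols can be corrupted. The corresponding
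asymptotic rate was studied earlier by Dalai and Polyanskiy~\cite{dp} and by
Cullina, Dalai and Polyanskiy~\cite{cdp}, who derive lower bounds from an
extension of the Caro--Wei inequality.

For this theorem we claim no new method. Gilbert--Varshamov bounds in terms of
average ball size go back to Kolesnik and Krachkovsky~\cite{kk}, who used
generating functions, and to Gu and Fuja~\cite{gf}. Tolhuizen~\cite{tol} observed
that they follow from Tur\'an's theorem. These ideas remove the truncation and
the Hamming ball estimates from the lower bound of~\cite{gan}, and give its
three terms together. The upper bound is the Singleton argument of~\cite{gan},
carried out in one step.

Section~\ref{sec_codes} deals with parity check codes and
Section~\ref{sec_cap} with fractional capacity. The two are independent.

\section{Parity Check Codes with Graph Constraints}\label{sec_codes}

We write $\log$ for the logarithm to base two and
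$H(x)=-x\log x-(1-x)\log(1-x)$. Let $\cC\subseteq\mathbb{F}_2^n$ be a nonzero
linear code, and let $d_H(\cC)$ be the least weight of a nonzero codeword.
Following~\cite{gan}, the \emph{relative distance} of $\cC$ is $(d_H(\cC)-1)/n$
and its \emph{redundancy} is $1-(\dim\cC)/n$.

Take a bipartite graph with left nodes $1,\dots,n$ and parity nodes
$1,\dots,m$, where $m<n$. Let $X_{i,j}$ indicate an edge between left node $i$
and parity node~$j$, and put $\cR_j=\{i:X_{i,j}=1\}$. The graph defines the code
\[
\cC=\Bigl\{\mathbf{c}\in\mathbb{F}_2^n:\ \sum_{i\in\cR_j}c_i=0
\ \text{ for } 1\le j\le m\Bigr\},
\]
whose redundancy is at most $m/n$. The \emph{diversity index} is at
least~$\gamma$ if
\begin{equation}\label{div}
\#(\cR_x\setminus\cR_y)\ge\gamma\,\#\cR_x\qquad\text{for all } x\ne y.
\end{equation}
Under $\PP$ the $X_{i,j}$ are independent, and each equals one with
probability~$p$. A \emph{constraint} is an arbitrary set $\cE_n$ of these graphs.

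Here is Theorem~1 of~\cite{gan}, with the parameters $p$ and $m$, which are
chosen there during the proof, written into the statement.

\begin{theorem}\label{thm_codes}
Fix $0<\delta<\frac12$, $0<\gamma<1$ and $0<p<\min(\frac12,1-\gamma)$. Suppose
that $p_n\in(0,1]$ satisfies $\log(1/p_n)=o(n)$, and put
\begin{equation}\label{m0}
m_0=\Bigl\lceil nH(\delta)+\frac{2}{p^2}\log\frac{n}{p_n}\Bigr\rceil .
\end{equation}
The following holds for all large~$n$. If $m_0\le m<n$, then every constraint
$\cE_n$ with $\PP(\cE_n)\ge p_n$ contains a graph whose code has relative
distance at least~$\delta$, diversity index at least~$\gamma$ and redundancy at
most~$m/n$. For $m=m_0$ this bound on the redundancy is $H(\delta)+o(1)$.
\end{theorem}

The proof in~\cite{gan} takes $m=\epsilon n$ for a constant
$\epsilon>H(\delta)$ and concludes that the redundancy is at most~$\epsilon$.
Theorem~\ref{thm_codes} covers every such $\epsilon<1$, and it also allows $m/n$
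to approach $H(\delta)$ at an explicit rate. For instance, prescribing the
presence or absence of $s=o(n)$ edges is a constraint of probability at
least~$p^s$, and $m_0/n$ is then $H(\delta)+O((s+\log n)/n)$.

\subsection*{Proof of Theorem~\ref{thm_codes}}

We show that the graphs failing the diversity or the distance requirement have
total probability less than~$p_n$.

\head{Step 1 (Diversity)}
For $x\neq y$,
\begin{equation}\label{sum}
\#(\cR_x\setminus\cR_y)-\gamma\,\#\cR_x=\sum_{i=1}^n X_{i,x}(1-\gamma-X_{i,y}).
\end{equation}
The summands are independent, lie in $[-\gamma,1-\gamma]$ and have mean
$\mu=p(1-\gamma-p)>0$. By Hoeffding's inequality~\cite{hoe}, a sum of $n$
independent variables, each with mean $\mu>0$ and with values in an interval of
length one, is negative with probability at most $e^{-2\mu^2n}$.
So~\eqref{div} fails with probability at most $n^2e^{-2\mu^2n}$.

\head{Step 2 (Distance)}
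We must exclude codewords of weight $1\le w\le\lceil\delta n\rceil$. Put
$\rho=1-2p$. For a word $\mathbf{c}$ of weight~$w$, the sign
$(-1)^{\sum_i c_iX_{i,j}}$ has mean~$\rho^w$. Hence $\mathbf{c}$ passes the $m$
checks independently, each with probability
\[
q=\frac{1+\rho^w}{2}\le 1-p\le e^{-p}.
\]
Write $L=\log\binom nw$ and $\lambda=\log(n/p_n)\ge\log n$. We use two
elementary bounds,
\[
L\le w\log n\qquad\text{and}\qquad L\le nH(\delta)+\log n.
\]
The first is $\binom nw\le n^w$. For the second, $k=w-1\le\delta n$ satisfies
$\binom nw\le n\binom nk$ and
$1\ge\binom nk\delta^k(1-\delta)^{n-k}\ge\binom nk2^{-nH(\delta)}$.

Since $w\rho^w\le\sum_{i\ge0}\rho^i=1/(2p)$, the first bound gives
$L\rho^w\le\lambda/(2p)$. By~\eqref{m0}, the second gives
$m-L\ge(2/p^2-1)\lambda\ge0$. The expected number of codewords of weight $w$ is
therefore
\begin{equation}\label{key}
\binom nw q^m=(1+\rho^w)^L\,q^{m-L}
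\le\exp\Bigl(\frac{\lambda}{2p}-\Bigl(\frac2p-p\Bigr)\lambda\Bigr)
\le e^{-2\lambda}\le\frac{p_n}{n^2},
\end{equation}
where the middle inequality uses $p<\frac12$. There are at most $n$ values
of~$w$, so the relative distance is less than $\delta$ with probability at
most~$p_n/n$.

\head{Step 3 (The constraint)}
As $p_n=2^{-o(n)}$, the total failure probability $n^2e^{-2\mu^2n}+p_n/n$
is~$o(p_n)$. For large $n$ it is less than $\PP(\cE_n)$, and so some graph in
$\cE_n$ meets both requirements.\qed

\head{Remark 1}
The condition $p<1-\gamma$, which is also required in Step~1 of the proof
in~\cite{gan}, is necessary. If $p\ge1-\gamma$, then $\mu\le0$. By the central
limit theorem, the sum~\eqref{sum} for $x=1$, $y=2$ is then negative with
probability bounded away from zero. This event is an admissible constraint that
rules out~\eqref{div}.

\head{Remark 2}
For $m=m_0$ the redundancy can be made equal to $m_0/n=H(\delta)+o(1)$, by the
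following standard observation (cf.\ Odlyzko~\cite{odl}). A subspace of
dimension $k$ has $k$ coordinates that determine the others, so it contains the
random vector $(X_{i,j})_{i\le n}$ with probability at most $(1-p)^{n-k}$.
Applying this to the span of the earlier checks shows that the checks are
linearly dependent with probability at most $m(1-p)^{n-m}$. Since
$H(\delta)<1$, this is $o(p_n)$ and can be added to the total in Step~3.

\section{Bounds on Fractional Graph Capacity}\label{sec_cap}

Let $G=(V,E)$ be a graph on $n$ vertices, and let $\alpha(\cdot)$ denote the
largest size of a stable set. For integers $1\le k\le r$, the graph $G(r,k)$ has
vertex set~$V^r$. It joins two distinct words if they differ in at most $k$
positions and their entries in each of those positions are adjacent in~$G$.
Thus $G(k,k)$ is the $k$th strong power of~$G$, and the Shannon capacity is
$\Theta(G)=\sup_k\alpha(G(k,k))^{1/k}\le n$.

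\begin{definition}
The fractional capacity of $G$ with parameter $0<\gamma\le1$ is
\[
\Theta_\gamma(G)=\sup_{r\ge1/\gamma}
\alpha\bigl(G(r,\lceil\gamma r\rceil)\bigr)^{1/r}.
\]
\end{definition}

In~\cite{gan} the number $\gamma r$ is treated as an integer. Remark~3 discusses
the other ways of reading that definition. For $x>0$ put
\[
f(\gamma,x)=
\begin{cases}
2^{-H(\gamma)}x^{-\gamma}&\text{if } 0<\gamma<x/(x+1),\\
(x+1)^{-1}&\text{if } x/(x+1)\le\gamma\le1.
\end{cases}
\]

\begin{theorem}\label{thm_cap}
Let $G$ have $n$ vertices and average degree $d_{av}>0$. For $0<\gamma\le1$ and
every $x\ge d_{av}$,
\begin{equation}\label{cap}
n f(\gamma,x)\le\Theta_\gamma(G)\le n\Bigl(\frac{\Theta(G)}{n}\Bigr)^{\gamma}.
\end{equation}
\end{theorem}

Taking $x$ to be $d_{av}$, the maximum degree and $n-1$ gives Theorem~2
of~\cite{gan}.

\head{Remark 3}
The finite bounds~\eqref{low} and~\eqref{up} below also give~\eqref{cap} under
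two other conventions. For rational $\gamma$ one may restrict the supremum to
those $r$ for which $\gamma r$ is an integer. One may also use a $\limsup$, as
in~\cite{cdp}, and round in either direction. If one keeps the supremum and
rounds down, the lower bound still holds but the upper bound is false. Indeed,
take $G=K_3$, $\gamma=\frac34$ and $r=2$. The three words $(v,v)$ are stable in
$G(2,1)$, so the supremum is at least $3^{1/2}$, while the right side
of~\eqref{cap} is~$3^{1/4}$.

\subsection*{Proof of Theorem~\ref{thm_cap}}

\emph{The lower bound.} A graph on $N$ vertices whose closed neighbourhoods have
average size $B$ contains a stable set of size at least~$N/B$. This is Tur\'an's
bound, and we recall the Caro--Wei proof (see~\cite{as}). Order the vertices at
random and keep those that precede all their neighbours. The resulting set is
stable, and its expected size is $\sum_v(1+\deg v)^{-1}\ge N/B$ by convexity.

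Let $0<t\le1$ and $M=I+tA$, where $A$ is the adjacency matrix of~$G$. Give each
ordered pair $(\mathbf{u},\mathbf{v})$ of words in $V^r$ the weight
$\prod_iM_{u_i,v_i}$. These weights are nonnegative and add up to
$n^r(1+td_{av})^r$. A pair that is equal or adjacent in $G(r,k)$ has weight at
least~$t^k$. Hence $B\le t^{-k}(1+tx)^r$ for $G(r,k)$, and
\begin{equation}\label{low}
\alpha(G(r,k))^{1/r}\ge\frac{n\,t^{k/r}}{1+tx}.
\end{equation}
Putting $k=\lceil\gamma r\rceil$ and letting $r\to\infty$ gives
$\Theta_\gamma(G)\ge nt^\gamma/(1+tx)$. Choose $t=\gamma/((1-\gamma)x)$ if
$\gamma<x/(x+1)$, and $t=1$ otherwise. In both cases
$t^\gamma/(1+tx)=f(\gamma,x)$.

\medskip\noindent
\emph{The upper bound.} Sort the words of a stable set of $G(r,k)$ into
$n^{r-k}$ classes according to their last $r-k$ entries. Within a class, the
prefixes of length $k$ are distinct and form a stable set of $G(k,k)$, so there
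are at most $\Theta(G)^k$ of them. Therefore
\begin{equation}\label{up}
\alpha(G(r,k))^{1/r}\le n\Bigl(\frac{\Theta(G)}{n}\Bigr)^{k/r}.
\end{equation}
Since $\Theta(G)\le n$ and $\lceil\gamma r\rceil/r\ge\gamma$, the upper bound
in~\eqref{cap} follows.\qed

\end{document}
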